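# Relative covariance approximation for the permanent at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted random perfect matching of a bipartite graph can have linear statistics of exponentially small variance even when no edge is rare. We show that its covariance, the Hessian of the log-permanent, can nevertheless be approximated within a factor $1\pm\varepsilon$ in the positive-semidefinite order in randomized polynomial time. No condition is placed on the graph or its nonnegative weights. The structural reason is that the $n^2$ permanental minors of order $n-1$ determine the covariance within a factor $4n^2$, through an explicit least-squares formula. The same argument gives fully polynomial randomized approximation schemes for the total variation distance between two such distributions and for the number of perfect matchings with an odd number of red edges. The results extend to unit-capacity flows and to hard-core models on line graphs of bipartite graphs at all activities.

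## 1 Introduction

Let $A=(w_{kj})$ be a nonnegative $n\times n$ matrix with $Z=\operatorname{per}A>0$. Its support is the edge set $E$ of a bipartite graph between rows and columns, and $m=|E|$. Identify edge sets with their indicator vectors, write $w^x=\prod_e w_e^{x_e}$, and put

$$\mu(x)=\frac{w^x}{Z}\quad\text{for perfect matchings }x,\qquad C=\operatorname{Cov}_\mu(X).\tag{1}$$

Thus $C$ is the Fisher information of the model and the Hessian of $\log\operatorname{per}A$ in the log-weights. Taking $w_e=\exp(-\mathrm{cost}_e/\tau)$ gives the assignment problem at temperature $\tau$.

The permanent can be approximated in polynomial time [10], and so can every first and second moment of $X$. Subtracting these estimates leaves an additive error, which may dwarf the small eigenvalues of $C$.

For an example, let $w_{kj}=1$ when $j-k\in\{-1,0,1\}$ modulo $n$, and let the other entries vanish. The perfect matchings are the exponentially many products of disjoint adjacent transpositions, together with two rotations. Every edge marginal is bounded away from zero and one. Yet the total displacement is $\pm n$ on the rotations and zero otherwise, so its variance is $2n^2/Z=e^{-\Theta(n)}$. A polynomial number of independent samples will almost certainly report variance zero.

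Relative covariance error in discrete Gibbs models was studied in [14]. There, independent sampling is shown to need a sample size that can be exponential in $1/\tau$, and the question is raised of when a known model allows one to do better. Answers are given for matroid bases, informative at small total exchange activity, and for hard-core models at small local activity.

We answer this question for the permanent, with no smallness assumption. Theorem 2.1 compares $C$ with an explicit matrix built from the gradient of the log-permanent. Theorem 3.1 reaches any relative accuracy $\varepsilon$ using $O(nm\,\varepsilon^{-2}\log 2m)$ random matchings of modified matrices. Theorem 4.1 treats nonlinear statistics and yields the algorithms for distances and rare labels. All three rest on one fact: a cycle can matter for a small variance only if it joins a row and an edge that are seldom joined, and each such event can be sampled directly.

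**Relation to prior work.** We use the algorithm of Jerrum, Sinclair and Vigoda [10] as a subroutine; a much faster permanent algorithm is now available [2]. Switching paths between two matchings is a standard device, both in [10] and in the double-dimer model, where it relates loop connectivity to monomer correlations [1, 12, 17]. Lemma 2.2 is an exact form of that argument. Our rooted cycles are a random analogue of Horton's candidates for a minimum cycle basis [9]. The estimator combines the mixture weights of Veach and Guibas [20] with a leverage bound, as in spectral sparsification [18]. The covariance comparison and the leverage bound are, to our knowledge, new.

Total variation distance has relative approximation schemes for product distributions [5] and for several spin systems [6]. The general reduction in [6] uses bounded marginals to bound this distance below by a distance between parameters. In the example above, a small tilt along the displacement changes the law by an exponentially small amount, so that route is unavailable. Optimization over bipartite perfect matchings of given parity is treated in [4]. We know of no earlier approximation scheme for counting them.

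**Conventions.** As in [14], the relative error of an approximation $M$ is

$$\mathcal E(M,C)=\|C^{-1/2}MC^{-1/2}-I\|_{\mathrm{op}},$$

computed on the range of $C$. Our approximations vanish on the kernel of $C$, so $\mathcal E(M,C)\le\varepsilon$ means $(1-\varepsilon)C\preceq M\preceq(1+\varepsilon)C$. An FPRAS attains relative error $\varepsilon\in(0,1)$ with probability at least $3/4$, in time polynomial in $1/\varepsilon$ and the length of its rational input. The letters $i,k$ denote rows, $j,l$ denote columns, and $e=(k,j)$.

We need the following result [10], whose sampling part also follows by self-reduction [11].

**(P)** In time polynomial in the input length and $1/\eta$, the permanent of a nonnegative rational matrix can be estimated within a factor $1\pm\eta$ with probability at least $1-\eta$. If it is positive, a perfect matching can be drawn within total variation distance $\eta$ of (1).

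Whether a permanent vanishes is decided exactly by a matching algorithm.

## 2 Which cycles determine the covariance?

Let $Zr_{ij}$ be the permanent of $A$ with row $i$ and column $j$ deleted, so that $r_{ij}=\partial\log Z/\partial w_{ij}$. Define

$$g_{ik}=\sum_l w_{il}r_{kl},\qquad c_i(e)=(1+\mathbf 1\{i=k\})\,g_{ik}\,w_{kj}\,r_{ij}.\tag{2}$$

Each row $i$ thus assigns a weight $c_i(e)$ to every edge. Let $L$ be the symmetric matrix with quadratic form

$$a^\top La=\sum_{i=1}^n\ \min_{\alpha,\beta\in\mathbb R^n}\ \sum_{e=(k,j)\in E}c_i(e)\,(a_e-\alpha_k-\beta_j)^2.\tag{3}$$

It is computed from the minors by solving $n$ weighted least-squares problems.

**Theorem 2.1.** *For every nonnegative matrix with positive permanent,*

$$C\preceq L\preceq 4n^2\,C.$$

Formula (2) involves no subtraction, and (3) is monotone and homogeneous in the weights. Constant-factor estimates of $Z$ and the minors therefore give $L$ within a constant factor, however small its eigenvalues are.

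The proof uses two independent matchings $X,Y\sim\mu$. Let $\mathcal H$ be the set of vectors $H\in\mathbb Z_{\ge0}^E$ having degree two at every vertex. Each component of $H$ is a doubled edge or an even cycle. If there are $z(H)$ cycles, then $H$ splits into an ordered pair of perfect matchings in $2^{z(H)}$ ways, all of equal weight. Hence

$$\lambda(H):=\mathbb P(X+Y=H)=2^{z(H)}w^H/Z^2>0.$$

For a cycle $\gamma$, let $\chi_\gamma$ be a vector that is alternately $+1$ and $-1$ along $\gamma$ and zero elsewhere. Given $X+Y=H$, the difference $X-Y$ is the sum of the vectors $\pm\chi_\gamma$ with independent fair signs. Since $2C=\mathbb E(X-Y)(X-Y)^\top$,

$$C=\mathbb E_\lambda K(H),\qquad K(H)=\frac12\sum_{\gamma\text{ cycle of }H}\chi_\gamma\chi_\gamma^\top.\tag{4}$$

Put $h_{ie}(H)=H_e$ if $e$ lies in the component of $H$ containing row $i$, and $h_{ie}(H)=0$ otherwise.

We use two kinds of random edge sets.

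- If $r_{ij}>0$, let $T_{ij}$ be a weighted random perfect matching of $A$ with row $i$ and column $j$ deleted.
- If $g_{ik}>0$, overwrite row $k$ of $A$ by row $i$. The new matrix has permanent $Zg_{ik}$. Draw a weighted random perfect matching of it, and read the edge chosen in row $k$ as an edge of row $i$. Call the result $U_{ik}$.

For $(i,e)$ in $J=\{(i,e):c_i(e)>0\}$, take these independently and set

$$H_{ie}=T_{ij}+\mathbf 1_e+U_{ik}\in\mathcal H.\tag{5}$$

**Lemma 2.2.** *If $(i,e)\notin J$, then $h_{ie}$ vanishes on $\mathcal H$. If $(i,e)\in J$, then*

$$c_i(e)\,\mathbb P(H_{ie}=H)=\lambda(H)\,h_{ie}(H)\qquad\text{for all }H\in\mathcal H.\tag{6}$$

*In particular, $c_i(e)=\mathbb E_\lambda h_{ie}$.*

*Proof.* Suppose first that $k=i$. Then $g_{ii}=1$ and $c_i(e)=2\,\mathbb P(e\in X)$. If this is zero, no $H$ contains $e$. Otherwise $T_{ij}+\mathbf 1_e$ has the law of $X$ given $e\in X$, and $U_{ii}$ has law $\mu$. The left side of (6) is $2\,\mathbb P(e\in X,\ X+Y=H)$, which equals $\lambda(H)H_e$ by the symmetry between $X$ and $Y$.

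Now let $k\ne i$. Let $s$ range over the edge sets that contain $e$ and have degree zero at row $i$, two at row $k$, and one elsewhere. Let $u$ range over the edge sets with degree two at row $i$, zero at row $k$, and one elsewhere. Sets of both kinds exist exactly when $c_i(e)>0$, and then

$$\mathbb P(T_{ij}+\mathbf 1_e=s)=\frac{w^s}{Zw_{kj}r_{ij}},\qquad \mathbb P(U_{ik}=u)=\frac{2w^u}{Zg_{ik}}.$$

The factor two comes from exchanging the two equal rows. The left side of (6) is therefore $2w^H\nu(H)/Z^2$, where $\nu(H)$ counts the decompositions $H=s+u$. Both assertions follow once we show that $\nu(H)=2^{z(H)-1}h_{ie}(H)$.

A decomposition colors the edges of $H$ by $s$ and $u$, so that the colors alternate at every vertex except $i$ and $k$. Each component is a closed walk of even length, so it has an even number of vertices where the colors fail to alternate. Thus $i$ and $k$ lie on one cycle, which contains $e$.

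Conversely, suppose that a cycle contains $i$ and $e$. Its two arcs between the rows $i$ and $k$ have even length. It has exactly one admissible coloring: each arc leaves $i$ with color $u$ and reaches $k$ with color $s$. In particular, $e$ receives color $s$. Every other cycle has two colorings, and a doubled edge splits in one way. □

The summands $T_{ij}$ and $U_{ik}$ in (5) each depend on only one endpoint of $e$. They cancel around a cycle.

**Lemma 2.3.** *Let $\gamma$ be a cycle of some $H\in\mathcal H$, and let $i$ be one of its rows. The vectors $H_{ie}$, $e\in\gamma$, can be coupled so that always*

$$\chi_\gamma=\sum_{e\in\gamma}\chi_\gamma(e)\,H_{ie}.\tag{7}$$

*Proof.* All these pairs $(i,e)$ lie in $J$ by Lemma 2.2. Draw one $T_{ij}$ for each column of $\gamma$ and one $U_{ik}$ for each row of $\gamma$, independently, and use them in (5). Each vertex of $\gamma$ meets one edge of each sign, so only the terms $\mathbf 1_e$ survive. □

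*Proof of Theorem 2.1.* Fix $a\in\mathbb R^E$. For each row $i$, choose any $\alpha^i,\beta^i\in\mathbb R^n$ and put $d_i(e)=a_e-\alpha^i_k-\beta^i_j$. The potentials cancel around a cycle $\gamma$, so Cauchy–Schwarz gives

$$(a^\top\chi_\gamma)^2\le|\gamma|\sum_{e\in\gamma}d_i(e)^2.$$

Average over the $|\gamma|/2$ rows of $\gamma$ and sum over the cycles of $H$. This yields

$$a^\top K(H)a\le\sum_{(i,e)\in J}h_{ie}(H)\,d_i(e)^2.\tag{8}$$

Take expectations, use (4) and Lemma 2.2, and minimize over the potentials. The result is $C\preceq L$.

For the other inequality, let $\psi(H)=a^\top H-2\,\mathbb E\,a^\top X$, so that $\mathbb E_\lambda\psi^2=2a^\top Ca$. Choose

$$\beta^i_j=-\mathbb E\,a^\top T_{ij},\qquad \alpha^i_k=2\,\mathbb E\,a^\top X-\mathbb E\,a^\top U_{ik},$$

with arbitrary values where these are undefined. For $(i,e)\in J$, equation (5) gives $d_i(e)=\mathbb E\,\psi(H_{ie})$. By Jensen's inequality and (6),

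$$c_i(e)\,d_i(e)^2\le\mathbb E_\lambda[h_{ie}\psi^2].\tag{9}$$

Every $H$ has $2n$ edges counted with multiplicity, so $\sum_{i,e}h_{ie}\le2n^2$. Summing (9) gives $a^\top La\le4n^2a^\top Ca$. □

For the all-ones matrix and $a$ with zero row and column sums, Hoeffding's formula [7] gives $a^\top Ca=\|a\|_2^2/(n-1)$. Here $c_i(e)\ge1/n$, so $a^\top La\ge\|a\|_2^2$. The factor $4n^2$ therefore cannot be lowered below $n-1$.

### 2.1 When marginals suffice

Let $p_e=\mathbb P(e\in X)$. The natural weighted version of Hoeffding's formula is

$$a^\top L_0a=\min_{\alpha,\beta}\sum_e p_e(a_e-\alpha_k-\beta_j)^2.$$

It is wrong by an exponential factor in the introductory example. Such a failure requires two rows that are rarely connected.

**Corollary 2.4.** *Let $n\ge2$, and suppose that any two rows lie in the same component of $X+Y$ with probability at least $\kappa$. Then*

$$\frac{\kappa}{4n}L_0\preceq C\preceq 2nL_0.$$

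*Proof.* By Theorem 2.1, it is enough to show $\kappa p_e\le c_i(e)\le2p_e$. The upper bound follows from $h_{ie}\le H_e$, and it is an equality for $k=i$.

For $k\ne i$, let $ZB(x,y)$ be the permanent of $A$ with rows $i,k$ replaced by $x,y$. Alexandrov's inequality [13] states that $B(x,y)^2\ge B(x,x)B(y,y)$ for nonnegative $x,y$. Take $x$ to be row $k$, and $y$ to be $t$ times row $i$ plus the $j$th unit vector. Then $(t+r_{ij})^2\ge2t\,g_{ki}r_{kj}$ for all $t>0$, and hence $g_{ki}r_{kj}\le2r_{ij}$.

Since $p_e=w_{kj}r_{kj}$, we obtain $c_i(e)\ge\frac12g_{ik}g_{ki}\,p_e$. Finally, $\frac12g_{ik}g_{ki}=\frac12\sum_jc_i(k,j)$ is the probability that $i$ and $k$ are connected, by Lemma 2.2. □

## 3 Approximation from rooted cycles

Choose $(i,e)$ uniformly from $J$ and let $H^*=H_{ie}$. This takes two random perfect matchings. Define

$$\rho(H)=\sum_{(i,e)\in J}\frac{h_{ie}(H)}{c_i(e)},\qquad \omega(H)=\frac{|J|}{\rho(H)}.\tag{10}$$

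We have $c_i(e)\le2$ and $\sum_eh_{ie}\ge2$ for every $i$. Thus $\rho\ge n$, and since $|J|\le nm$, also $\omega\le m$. Summing (6) gives

$$\mathbb P(H^*=H)\,\omega(H)=\lambda(H).\tag{11}$$

For independent copies $H_1,\dots,H_N$ of $H^*$, put

$$\widehat C=\frac1N\sum_{s=1}^N\omega(H_s)K(H_s).$$

**Theorem 3.1.** *For every nonnegative matrix with positive permanent and every $0<\varepsilon<1$,*

$$\mathbb P\big(\mathcal E(\widehat C,C)>\varepsilon\big)\le2m\exp\Big(-\frac{N\varepsilon^2}{12nm}\Big).\tag{12}$$

*Moreover, there is a randomized algorithm that, given a rational matrix $A$, runs in time polynomial in its length and $1/\varepsilon$ and returns a rational matrix $M$ such that*

$$(1-\varepsilon)C\preceq M\preceq(1+\varepsilon)C$$

*with probability at least $3/4$.*

The sample size in (12) does not involve the weights. In particular, it is independent of the temperature and of the condition number of $C$.

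*Proof.* Use the potentials chosen for (9). Since $h_{ie}\le2$, that inequality gives $d_i(e)^2\le4a^\top Ca/c_i(e)$. Substitution in (8) proves the leverage bound

$$K(H)\preceq4\rho(H)\,C\qquad\text{for every }H\in\mathcal H.\tag{13}$$

Thus $0\preceq\omega(H^*)K(H^*)\preceq4nm\,C$, and its expectation is $C$ by (4) and (11).

The matrix Chernoff inequality [19, Corollary 5.2] applies to independent positive-semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. It implies that the average of $N$ of them differs from $I$ by more than $\varepsilon$ in norm with probability at most $2d\exp(-N\varepsilon^2/(3R))$. Conjugating by $C^{-1/2}$ on the range of $C$ and taking $R=4nm$ gives (12).

For the algorithm, take $N=\lceil108\,nm\,\varepsilon^{-2}\log(16m)\rceil$, so that $\mathcal E(\widehat C,C)\le\varepsilon/3$ with probability at least $7/8$. Determine $J$ exactly. Use (P) to draw the $2N$ matchings and to estimate $Z$ and the $n^2$ minors. Choose an inverse-polynomial $\eta$ satisfying

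$$(2N+n^2+1)\eta\le\frac18,\qquad \Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+\frac\varepsilon3.$$

Couple the approximate samples with exact ones. Outside an event of probability $1/8$, all samples agree and all permanent estimates are accurate. By (2) and (10), every computed weight is then within a factor $1\pm\varepsilon/3$ of $\omega$.

Let $M$ be $\widehat C$ formed with the computed weights in exact rational arithmetic. Each $K(H_s)$ is positive semidefinite, so $(1-\varepsilon/3)\widehat C\preceq M\preceq(1+\varepsilon/3)\widehat C$. Combining the two comparisons finishes the proof. □

### 3.1 Flows and hard-core models

A matrix comparison survives a linear change of features. Two standard encodings therefore extend the theorem.

**Corollary 3.2.** *The algorithmic conclusion of Theorem 3.1 holds, with arbitrary positive weights, for:*

1. *the distribution proportional to $w^x$ on $0/1$ flows $x$ with prescribed net outflows in a loopless directed graph, when such a flow exists;*
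2. *the distribution proportional to $w^x$ on all matchings of a bipartite graph, that is, the hard-core model on its line graph.*

The first class contains binary contingency tables and Eulerian orientations.

*Proof.* For flows we follow the encoding of orientations in [15]. Assign an arc to its tail if it carries flow and to its head otherwise. The net outflow at $v$ is $b_v$ exactly when $v$ receives $n_v=b_v+\deg^-(v)$ arcs. Form a matrix with one row for each arc and $n_v$ columns for each vertex $v$. The row of arc $f$ has entries $w_f$ at its tail, one at its head, and zero elsewhere. Every flow $x$ corresponds to $\prod_vn_v!$ perfect matchings, each of weight $w^x$.

For a bipartite graph with $n_1$ rows and $n_2$ columns, add a private column for each row. Then add $n_2$ rows adjacent to all $n_1+n_2$ columns, and give all new edges weight one. Every matching extends to exactly $n_2!$ perfect matchings.

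In both cases $x$ is a linear function of the perfect matching. □

## 4 Rare labels and distances between models

The same sample serves for nonlinear statistics. Split $H^*$ uniformly at random into perfect matchings $X^*,Y^*$, and write $\omega^*=\omega(H^*)$. By (11), for every function $f$,

$$\mathbb E\,\omega^*f(X^*,Y^*)=\mathbb E f(X,Y).\tag{14}$$

Let $\Gamma$ be an abelian group with a *length* $\|\cdot\|$, meaning a nonnegative, symmetric, subadditive function that vanishes at zero. Give the edges labels $a_e\in\Gamma$, and write $a(x)=\sum_ex_ea_e$.

**Theorem 4.1.** *Fix $b\in\Gamma$ and $p\ge1$, and let $V=\mathbb E\|a(X)-b\|^p$. If $0\le F(x)\le\|a(x)-b\|^p$ for every perfect matching $x$, then*

$$\mathbb E\,\omega^*F(X^*)=\mathbb EF(X),\qquad \mathbb E\big(\omega^*F(X^*)\big)^2\le(8n)^p\,m\,V\;\mathbb EF(X).\tag{15}$$

*Proof.* The first identity is (14). Minkowski's inequality gives $\mathbb E_\lambda\|a(H)-2b\|^p\le2^pV$. Since $h_{ie}\le2$, equation (6) implies

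$$\mathbb E\|a(H_{ie})-2b\|^p\le\frac{2^{p+1}V}{c_i(e)}.$$

Fix perfect matchings $x,y$, and choose a row $i_\gamma$ on each cycle $\gamma$ of $x+y$. Apply $a$ to (7). The signs $\chi_\gamma(e)$ sum to zero, so $2b$ may be subtracted from every $a(H_{ie})$. Take lengths and then expectations, and use $x-y=\sum_\gamma\pm\chi_\gamma$. This gives

$$\|a(x)-a(y)\|\le\sum_\gamma\sum_{e\in\gamma}\Big(\frac{2^{p+1}V}{c_{i_\gamma}(e)}\Big)^{1/p}.$$

There are at most $2n$ terms, and the sum of the corresponding numbers $1/c_{i_\gamma}(e)$ is at most $\rho(x+y)$. By Hölder's inequality,

$$\omega(x+y)\,\|a(x)-a(y)\|^p\le|J|\,(2n)^{p-1}2^{p+1}V\le(4n)^pmV.$$

The triangle inequality and $\omega\le m$ now give

$$\omega(x+y)F(x)\le2^{p-1}m\big((4n)^pV+\|a(y)-b\|^p\big).$$

By (14), the second moment in (15) equals $\mathbb E[\omega(X+Y)F(X)^2]$. Since $X$ and $Y$ are independent, it is at most $2^{p-1}((4n)^p+1)\,mV\,\mathbb EF(X)$, which proves the bound. □

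**Corollary 4.2.** *Each of the following quantities has an FPRAS.*

1. *The total weight of the perfect matchings with $a(x)\ne b$, for any abelian group in which integer combinations and equality are computable in polynomial time.*
2. *The total variation distance between the distributions (1) of any two nonnegative $n\times n$ matrices with positive permanents.*
3. *Their Kullback–Leibler divergence, when the two matrices have the same support.*

For the first statement, take $\|g\|=\mathbf 1\{g\ne0\}$, $p=1$, and $F(x)=\|a(x)-b\|$. Then $V=\mathbb EF$, so the relative variance in (15) is at most $8nm$. By Chebyshev's inequality, $O(nm/\varepsilon^2)$ samples estimate $\mathbb EF$ to relative error $\varepsilon/3$. The terms are nonnegative, so approximate samples and weights are handled as in Theorem 3.1. Multiply by an estimate of $Z$.

With $\Gamma=\mathbb Z_2$, this counts the perfect matchings having an odd number of red edges, even when they form an exponentially small fraction of all perfect matchings. The other two statements are proved in Appendix A.

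## 5 Discussion

For bipartite perfect matchings, every small variance is accounted for by at most $nm$ connection events. Their probabilities are given by permanental minors, and the corresponding conditional laws can be sampled. Relative covariance approximation is consequently no harder, up to polynomial factors, than approximating the permanent.

Conclusions of this kind do not follow from approximate counting alone. Common bases of two matroids have an FPRAS [3, 16], yet deciding whether one of them has an odd number of red elements requires exponentially many independence queries [8, Theorem 6.1]. The first part of Corollary 4.2 is thus false for common bases.

Two questions remain open here. Perfect matchings in nonbipartite graphs can also be counted approximately [16], but the sum in (5) may then contain odd cycles, and our proof does not apply. The best factor in Theorem 2.1 lies between $n-1$ and $4n^2$. We report no experiments, and the running times inherit the cost of permanent approximation.

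## A Proof of the distance estimates

**Total variation.** Let $A'$ have weights $w'$, permanent $Z'$, and distribution $\mu'$. Clear denominators, and choose $B$ of polynomial size with $1\le Z,Z'\le2^B$. The distance $\Delta=\sum_x(\mu(x)-\mu'(x))_+$ is either zero or at least $4^{-B}$. For $t>0$, define

$$\phi(t)=\mathbb E_\mu\Big(1-\frac{(w')^X}{t\,w^X}\Big)_+,\qquad \xi(t)=\mathbb E_{\mu'}\Big(1-\frac{t\,w^X}{(w')^X}\Big)_+.$$

Both equal $\Delta$ at $t_*=Z'/Z$.

Take $\Gamma=\mathbb R\times\mathbb Z$, with $\|(s,0)\|=1-e^{-|s|}$ and $\|(s,q)\|=1$ for $q\ne0$. This is a length, because $1-e^{-s}$ is increasing, concave, and at most one on $[0,\infty)$. Label $e\in E$ by $(\log(w'_e/w_e),0)$ if $w'_e>0$, and by $(0,1)$ otherwise. Let $b=(\log t_*,0)$ and $R=\mu'(x)/\mu(x)$. Then

$$(1-R)_+\le\|a(x)-b\|\le|1-R|.$$

Theorem 4.1 applies with $p=1$, $F=(1-R)_+$, and $V\le2\Delta$. The estimator of $\phi(t_*)$ has second moment at most $16n^3\Delta^2$. The same holds for $\xi(t_*)$, with the two matrices exchanged.

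Draw $O(n^3/\varepsilon^2)$ weighted samples for each matrix, and use the same samples for all $t$ to form functions $\widehat\phi$ and $\widehat\xi$. With the implementation of Theorem 3.1, both values at $t_*$ lie in $(1\pm\varepsilon/4)\Delta$ with probability at least $3/4$.

The number $t_*$ need not be known. Since $\widehat\phi$ is nondecreasing and $\widehat\xi$ is nonincreasing,

$$\widehat\Delta=\min_{2^{-B}\le t\le2^B}\max\{\widehat\phi(t),\widehat\xi(t)\}$$

lies between $\widehat\phi(t_*)$ and $\widehat\xi(t_*)$.

The computed weights are at most $2n^2$, so both functions are $2n^22^B$-Lipschitz on this interval. Bisection on the sign of $\widehat\phi-\widehat\xi$ finds $\widehat\Delta$ within $\varepsilon4^{-B}/8$ in polynomially many steps. Return zero if the value is below $4^{-B}/2$, and return the value otherwise. □

**Kullback–Leibler divergence.** Put $u_e=\log(w'_e/w_e)$, and let $C_t$ be the covariance for the weights $w_e\exp(tu_e)$. Taylor's formula for the log-partition function gives, as in [14],

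$$\mathrm{KL}(\mu\|\mu')=\int_0^1(1-t)\,u^\top C_tu\,dt.$$

Changing each weight by a factor within $e^{\pm\eta}$ changes each probability by a factor within $e^{\pm2n\eta}$. Since $2C=\mathbb E(X-Y)(X-Y)^\top$, it changes the covariance by a factor within $e^{\pm4n\eta}$ in the positive-semidefinite order.

Take $\eta=\varepsilon/(40n)$. As $\|u\|_\infty$ is polynomial in the input length, $[0,1]$ splits into polynomially many intervals, on each of which the weights are within $e^{\pm\eta}$ of one rational matrix of polynomial length. Apply Theorem 3.1 to each such matrix with accuracy $\varepsilon/10$.

The resulting number $u^\top Mu$ is a nonnegative combination of terms $(u^\top\chi_\gamma)^2$. Each $u^\top\chi_\gamma$ is the logarithm of a rational number of polynomial length, so $u^\top Mu$ can be evaluated to relative accuracy $\varepsilon/10$ in polynomial time. Take medians of repeated runs, so that all intervals succeed together with probability at least $3/4$. Integrating the resulting step function against $1-t$ gives the estimate. □
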